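\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Exact Forecast Encompassing Tests for the Expected Shortfall under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encompassing tests of Dimitriadis and Schnaitmann for the Expected Shortfall (ES) rest on a $\chi^2$ limit that requires mixing data, a smooth density and more than four moments. We construct versions of all three tests that keep their level at every sample size. Under the encompassing regression, they need only a bound $1+\kappa$ on the ratio of the ES to the Value at Risk in the tail. Infinite variance, arbitrary dynamics and collinear forecasts are allowed. In the regular case, including misspecified quantile models, the tests are asymptotically valid and match the power of the Wald test up to an arbitrarily small reduction of its level. For returns with unknown tail index $a>1$, $a\ne2$, they attain the separation rate $n^{-1/2}+\kappa n^{1/a-1}$, and we prove that no exact test attains a better one.
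\end{abstract}

\section{Introduction}

Under the Basel III rules, banks measure market risk by the Expected Shortfall (ES), the mean return below the Value at Risk (VaR) at a small probability level $\alpha$. Risk managers therefore have to choose between competing ES forecasts or combine them. The ES has no strictly consistent loss function of its own, but the pair of VaR and ES has one (Fissler and Ziegel, 2016).

Dimitriadis and Schnaitmann (2021), henceforth DS, use this fact to test whether one ES forecast encompasses another, that is, whether no combination of the two improves on the first. They propose a joint, an auxiliary and a strict test. Their main result, Theorem 2.10, gives the $\chi^2$ limit of the Wald statistics. It assumes strong mixing, a Lipschitz conditional density, more than four moments of the returns, identified interior parameters, uncorrelated scores and a consistent covariance estimator. These conditions are restrictive for a risk measure designed for heavy tails, and the approximation can be poor. In one of their designs, the strict test rejects a true null in 29.35\% of the samples of size 500 at the 10\% level.

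In this paper, we strengthen their theorem in three steps. First, we replace the limit by an inequality that holds for every sample size (Theorem \ref{thm:exact}). Besides the encompassing regression, it requires only that the ratio of ES to VaR is at most a given number $1+\kappa$ throughout the tail. Every tail index above one is admitted by a suitable $\kappa$.

Second, we show that exactness costs arbitrarily little in the regular case (Theorem \ref{thm:regular}). The new tests remain asymptotically valid for the pseudo-true null of DS under misspecification. With probability tending to one, they reject whenever the Wald test rejects at a slightly smaller level. The reduction of the level can be chosen as small as desired, and two moments suffice.

Third, we determine the best possible power under heavy tails (Theorems \ref{thm:upper} and \ref{thm:lower}). For tail index $a\neq2$, the optimal separation rate of exact tests is $n^{-1/2}+\kappa n^{1/a-1}$. Our tests attain it without using $a$. For $a>2$, exactness is thus compatible with root-$n$ power if and only if $\kappa=O(n^{1/2-1/a})$.

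The closest earlier work is Dimitriadis, Liu and Schnaitmann (2023). They extend the joint and auxiliary tests to multi-step forecasts and boundary parameters, with asymptotic theory under mixing and more than two moments. Du, Escanciano and Pei (2026) develop ES backtests that account for high-dimensional estimation. Linton and Xiao (2013) and Hill (2015) give asymptotic inference for an unconditional ES under infinite variance. Among finite-sample methods, Wang, Wang and Ziegel (2025) test against understatement of the ES, and Wang and Yu (2026) remove the need for VaR forecasts by profiling. Khalaf, Leccadito and Loccisano (2024) invert specification tests to obtain confidence sets for tail risk measures. Coelho (2026) points out that certifying a less conservative ES forecast requires a tail assumption, in the spirit of Bahadur and Savage (1956). Encompassing is a two-sided problem with nuisance parameters, and we know of no earlier exact test for it that retains the Wald power.

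Several of our tools have precedents. Romano and Wolf (2000) combine finite-sample validity with asymptotic efficiency for the mean of bounded independent data. Replicating a Gaussian payoff by bets is the method of the game-theoretic central limit theorem of Shafer and Vovk (2001); see also Koning and van Meer (2025). Our treatment of nuisance parameters follows Berger and Boos (1994) and Chaudhuri and Zivot (2011). Clipping at a running maximum is used in online learning by Cutkosky (2019). The new ingredient is Proposition \ref{prop:clip}. It turns the tail ratio bound into an observable charge for clipping whose total is at most a multiple of the largest observation.

Section \ref{sec:theory} introduces the tests and establishes their exact and asymptotic properties. Section \ref{sec:heavy} treats optimality under heavy tails, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the proofs.

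\section{Theory}\label{sec:theory}

We work on a complete probability space with a filtration $(\F_t)$. In period $t=1,\dots,n$, with $n\ge2$, competing $\F_t$-measurable forecasts are issued for an $\F_{t+1}$-measurable return $Y_{t+1}$. We write $\Pb_t$, $\E_t$ and $F_t$ for the probability, expectation and distribution function of $Y_{t+1}$ given $\F_t$. The symbol $|\cdot|$ denotes the Euclidean norm, $y_+=\max(y,0)$ and $y^-=(-y)_+$.

\subsection{The Encompassing Hypothesis}

The forecasts are combined by link functions $g^q_t(\theta)$ for the VaR and $g^e_t(\theta)$ for the ES, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^k$. The leading example is
\begin{equation}\label{eq:linear}
g^q_t(\theta)=\beta_1+\beta_2\hat f_{1,t}+\beta_3\hat f_{2,t},\qquad g^e_t(\theta)=\eta_1+\eta_2\hat e_{1,t}+\eta_3\hat e_{2,t},\qquad\theta=(\beta,\eta).
\end{equation}
Here $\hat e_{j,t}$ are the ES forecasts. The $\hat f_{j,t}$ are the VaR forecasts for the joint and auxiliary tests, and the ES forecasts for the strict test. Encompassing means that the optimal parameter lies in
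\[
\Theta_r=\{\theta\in\Theta:R^\top\theta=r\},
\]
where the matrix $R$ selects $p$ coordinates. In \eqref{eq:linear}, all three tests impose $(\eta_2,\eta_3)=(1,0)$, and the joint test also imposes $(\beta_2,\beta_3)=(1,0)$.

The score is $\psi_t(\theta)=\psi_t(\theta,Y_{t+1})$, where
\begin{equation}\label{eq:score}
\psi_t(\theta,y)=w^q_t(\theta)\big(\one\{y\le g^q_t(\theta)\}-\alpha\big)+w^e_t(\theta)\Big(g^e_t(\theta)-g^q_t(\theta)+\frac{(g^q_t(\theta)-y)_+}{\alpha}\Big).
\end{equation}
The links and the weights $w^q_t,w^e_t\in\mathbb R^k$ are known functions of the period-$t$ forecasts and are continuous in $\theta$. The loss function of DS gives $w^q_t=-\nabla g^q_t/(\alpha g^e_t)$ and $w^e_t=\nabla g^e_t/(g^e_t)^2$. We call the model \emph{correctly specified at $\theta$} if, for all $t$,
\begin{equation}\label{eq:correct}
\Pb_t\big(Y_{t+1}\le g^q_t(\theta)\big)=\alpha,\qquad \E_t\big[Y_{t+1}\one\{Y_{t+1}\le g^q_t(\theta)\}\big]=\alpha g^e_t(\theta).
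\end{equation}
This is the encompassing regression of DS, and it implies $\E_t\psi_t(\theta)=0$.

Let $\bar w^q_t$ and $\bar w^e_t$ be the suprema of $|w^q_t|$ and $|w^e_t|$ over $\Theta$. Choose an observed, $\F_t$-measurable number $A_t$ and define $N_t$ by
\[
A_t\ge\sup_{\theta\in\Theta}\Big\{|w^q_t(\theta)|+|w^e_t(\theta)|\frac{|g^q_t(\theta)|+|g^e_t(\theta)|}{\alpha}\Big\},\qquad N_t=A_t+\frac{\bar w^e_tY^-_{t+1}}{\alpha}.
\]
The default is to take $A_t$ equal to the supremum. Let $\G_t\subset\F_t$ be generated by $A_t$ and by the forecasts, $A_u$ and $Y_{u+1}$ of all periods $u<t$.

\begin{assumption}[Null hypothesis with tail constant $\kappa$]\label{ass:null}
There is a $\theta\in\Theta_r$ such that, almost surely for $t=1,\dots,n$,
\begin{enumerate}[label=(\alph*)]
\item $\E[\psi_t(\theta)\mid\G_t]=0$,
\item $\E_t(-x-Y_{t+1})_+\le\kappa\,x\,\Pb_t(Y_{t+1}<-x)$ for all $x\ge|g^q_t(\theta)|$.
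\end{enumerate}
\end{assumption}

Given (b), condition (a) holds under correct specification, whatever the dynamics of returns and forecasts. It also holds at the pseudo-true parameter of a misspecified model if the periods are independent and identically distributed and $A_t$ is constant.

Condition (b) says that the mean loss beyond $x$ is at most $(1+\kappa)x$. For a strictly increasing continuous distribution function with negative VaR, it bounds the ratio of ES to VaR by $1+\kappa$ at all levels up to $\alpha$. It is free of scale. A Pareto tail with index $a$ satisfies it with $\kappa=1/(a-1)$, so any $\kappa\ge1$ admits infinite variance. At $\alpha=2.5\%$, a centered normal law satisfies it with $\kappa=0.2$. The design of DS mentioned in the introduction is correctly specified and conditionally normal with ratio $1.757/1.164$, so it satisfies Assumption \ref{ass:null} with $\kappa=0.51$.

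\subsection{Exact Encompassing Tests for the Expected Shortfall}

Fix a level $\gamma\in(0,1)$ and a number $\eps\in(0,\gamma/4)$. Let $c_\gamma$ be the upper $\gamma$-quantile of $\chi^2_p$. The tests place bets against every $\theta\in\Theta_r$. To keep the capital nonnegative, we clip the returns and pay a charge for doing so. Define
\[
T_t=\max\Big\{A_t,\ 2\max_{u<t}N_u\Big\},\qquad x_t(\theta)=\frac{\alpha T_t}{|w^e_t(\theta)|},\qquad B_t=(3+\kappa)T_t,
\]
with $T_1=A_1$ and with $x_t(\theta)=\infty$ if $w^e_t(\theta)=0$. The clipped score and the charge are
\[
\tilde\psi_t(\theta)=\psi_t\big(\theta,\max\{Y_{t+1},-x_t(\theta)\}\big),\qquad \pi_t(\theta)=\kappa T_t\one\{Y_{t+1}<-x_t(\theta)\}.
\]

\begin{proposition}\label{prop:clip}
\begin{enumerate}[label=(\roman*)]
\item For every data set and every $\theta\in\Theta$, both $|\psi_t(\theta)|$ and $|\tilde\psi_t(\theta)|$ are at most $2N_t$, and $|\tilde\psi_t(\theta)|+\pi_t(\theta)\le B_t$. Moreover,
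\begin{equation}\label{eq:charge}
\sum_{t=1}^n\big(|\psi_t(\theta)-\tilde\psi_t(\theta)|+\pi_t(\theta)\big)\le2(1+\kappa)\max_{t\le n}N_t.
\end{equation}
\item At the parameter $\theta$ of Assumption \ref{ass:null}, every $\G_t$-measurable vector $\xi$ satisfies
\[
\E\big[\xi^\top\tilde\psi_t(\theta)-|\xi|\pi_t(\theta)\mid\G_t\big]\le0.
\]
\end{enumerate}
\end{proposition}

We use two strategies. The first excludes parameters far from the optimal one. Put $n_1=\lfloor n/2\rfloor$ and
\[
s_j=1+\Big(\sum_{t\le j}N_t^2\Big)^{1/2}+\kappa\max_{t\le j}N_t,\qquad\lambda_i=\frac{2^{-i}}{s_{n_1}}.
\]
With $v$ ranging over the $2k$ signed unit coordinate vectors, its final capital is
\begin{equation}\label{eq:U}
U(\theta)=\sum_{i\ge1}\frac{2^{-i}}{2k}\sum_v\prod_{t=n_1+1}^n\Big(1+\lambda_i\big(v^\top\tilde\psi_t(\theta)-\pi_t(\theta)\big)\one\{\lambda_iB_t\le\tfrac12\}\Big).
\end{equation}

The second strategy imitates the Wald test. Let $\bar\psi_j=j^{-1}\sum_{t\le j}\psi_t$, and let $\hat\theta_j$ be a measurable minimizer of $|\bar\psi_j|$ over $\Theta$ up to an error $1/j$. Let $\hat\Lambda_j$ have the columns $j^{1/4}\{\bar\psi_j(\hat\theta_j+j^{-1/4}\iota_l)-\bar\psi_j(\hat\theta_j)\}$, where $\iota_1,\dots,\iota_k$ are the unit vectors. Set
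\[
\hat\Sigma_j=\frac1j\sum_{t\le j}\psi_t(\hat\theta_j)\psi_t(\hat\theta_j)^\top,\qquad\hat\Omega_j=\hat\Lambda_j^{-1}\hat\Sigma_j(\hat\Lambda_j^{-1})^\top.
\]
The Wald statistic is\footnote{DS print the middle matrix as $R^\top\hat\Omega_n^{-1}R$. The $\chi^2$ limit requires the form used here, unless the tested and untested estimates are asymptotically uncorrelated. In all results below, the statistic may be based on any consistent covariance estimator and any estimator with $\bar\psi_n(\hat\theta_n)=o_P(n^{-1/2})$. DS obtain this property for their M-estimator.}
\[
Z_n(r)=n(R^\top\hat\theta_n-r)^\top(R^\top\hat\Omega_nR)^{-1}(R^\top\hat\theta_n-r).
\]
The first $n_0=\lfloor\sqrt n\rfloor$ periods serve as a pilot sample. With $n'=n-n_0$, define
\[
\hat\Pi=(R^\top\hat\Omega_{n_0}R)^{-1/2}R^\top\hat\Lambda_{n_0}^{-1},\qquad S_t(\theta)=\frac{1}{\sqrt{n'}}\sum_{u=n_0+1}^t\hat\Pi\psi_u(\theta),
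\]
where $\hat\Pi=0$ if the expression is undefined.

Choose an infinitely differentiable $\varphi:\mathbb R^p\to[0,1]$ that equals zero for $|x|^2\le c_{\gamma-2\eps}$ and one for $|x|^2\ge c_{\gamma-3\eps}$. Put $f(\tau,x)=\E\varphi(x+\sqrt{1-\tau}\,\zeta)$ with $\zeta\sim\mathcal N(0,I_p)$, and $\tau_t=(t-n_0)/n'$. The capital starts at $W_{n_0}(\theta)=f(0,0)+\eps$. Suppressing $\theta$, it evolves as
\begin{equation}\label{eq:W}
W_t=W_{t-1}+\big(\xi_t^\top\tilde\psi_t-|\xi_t|\pi_t\big)\one\{|\xi_t|B_t\le W_{t-1}\},\qquad\xi_t=\frac{\hat\Pi^\top\nabla_xf(\tau_{t-1},S_{t-1})}{\sqrt{n'}}.
\end{equation}

\begin{definition}[Exact ES Encompassing Test]\label{def:test}
A parameter $\theta$ is \emph{excluded} if $U(\theta)\ge1/\eps$ or $W_n(\theta)\ge1$. The test rejects if every $\theta\in\Theta_r$ is excluded.\footnote{This event is measurable by the measurable projection theorem.}
\end{definition}

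\begin{theorem}[Exact Level]\label{thm:exact}
Under Assumption \ref{ass:null}, the test rejects with probability at most $\gamma$, for every $n\ge2$.
\end{theorem}

No stationarity, mixing, density or identification condition enters. The theorem therefore covers integrated volatility, recursively estimated and nested models, identical VaR forecasts, and convex or non-crossing links with parameters on the boundary. Inverting the test over $r$ gives an exact confidence set for the combination weights.

\subsection{Asymptotic Theory under Model Misspecification}

We now compare the test with the Wald test. The model may be misspecified, and Assumption \ref{ass:null} is not imposed. The constant $\kappa=\kappa_n$ used by the test may depend on $n$.

\begin{assumption}\label{ass:reg}
\begin{enumerate}[label=(\alph*)]
\item $\F_t$ is generated by the past and present of a stationary ergodic process, of which $Y_t$, $A_t$ and the forecasts are time-invariant functions.
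\item $F_t$ has a continuous density that is bounded by a constant.
\item $\Theta$ is convex, and the links and weights are continuously differentiable in $\theta$. With $D_t=1+\sup_\Theta(|\nabla g^q_t|+|\nabla g^e_t|)$, the variables $N_t$, $(\bar w^q_t)^2D_t$ and
\[
J_t=(\bar w^q_t+\bar w^e_t)D_t+\sup_\Theta\big\{|\nabla w^q_t|+|\nabla w^e_t|\,(|g^q_t|+|g^e_t|+Y^-_{t+1})\big\}
\]
are integrable.
\item The function $m(\theta)=\E\psi_t(\theta)$ has a unique zero $\theta^*$. It is an interior point of $\Theta$, and the Jacobian $\Lambda$ of $m$ at $\theta^*$ is nonsingular.
\end{enumerate}
\end{assumption}

\begin{theorem}[Comparison with the Wald Test]\label{thm:regular}
Let Assumption \ref{ass:reg} hold with $\E N_t^2<\infty$ and $\kappa_n\max_{t\le n}N_t=o_P(\sqrt n)$. Suppose that $\Sigma=\E[\psi_t(\theta^*)\psi_t(\theta^*)^\top]$ is positive definite and that
\begin{equation}\label{eq:clt}
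\sqrt n\,\bar\psi_n(\theta^*)\stackrel d\longrightarrow\mathcal N(0,\Sigma).
\end{equation}
Put $\Omega=\Lambda^{-1}\Sigma(\Lambda^{-1})^\top$.
\begin{enumerate}[label=(\roman*)]
\item If $R^\top\theta^*=r$, then $Z_n(r)\stackrel d\to\chi^2_p$ and $\limsup_n\Pb(\text{the test rejects }r)\le\gamma$.
\item For every sequence $r_n$,
\[
\Pb\big(Z_n(r_n)>c_{\gamma-4\eps}\text{ and the test does not reject }r_n\big)\longrightarrow0.
\]
In particular, for $r_n=R^\top\theta^*+d/\sqrt n$, the limiting power is at least the probability that a noncentral $\chi^2_p$ variable with noncentrality $d^\top(R^\top\Omega R)^{-1}d$ exceeds $c_{\gamma-4\eps}$.
\end{enumerate}
\end{theorem}

Under correct specification, \eqref{eq:clt} is the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961). Under misspecification, DS derive it from mixing and uncorrelated scores. The condition on $\kappa_n$ holds for every fixed $\kappa$. It also holds for $\kappa_n=\log n$ if $N_t$ has more than two moments.

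Relative to DS, Theorem \ref{thm:regular} adds stationarity, takes envelopes over all of $\Theta$, and requires a unique zero of $m$ in place of a unique minimizer of the loss. In return, it needs only two moments of the score envelope and proves the consistency of the covariance estimator.

\section{Optimality under Heavy Tails}\label{sec:heavy}

We next study power when the variance may be infinite or $\kappa$ may be large.

\begin{assumption}\label{ass:tail}
The model is correctly specified at an interior point $\theta^*$ of $\Theta$. There are constants $a>1$ and $C_0\ge1$ such that, almost surely for all $t$,
\begin{enumerate}[label=(\alph*)]
\item $A_t$, $\bar w^e_t$ and $-g^q_t(\theta^*)$ lie in $[1/C_0,C_0]$,
\item $x^{-a}/C_0\le\Pb_t(Y_{t+1}<-x)\le C_0x^{-a}$ for all $x\ge|g^q_t(\theta^*)|$.
\end{enumerate}
\end{assumption}

Integrating (b) shows that Assumption \ref{ass:null}(b) holds at $\theta^*$ with $\kappa_0=C_0^2/(a-1)$. Define
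\[
\rho_n=n^{-1/2}+\kappa_nn^{1/a-1}.
\]

\begin{theorem}[Adaptive Power]\label{thm:upper}
Let Assumptions \ref{ass:reg} and \ref{ass:tail} hold with $a\ne2$, and let $\kappa_n\ge1$. If $|R^\top\theta^*-r_n|/\rho_n\to\infty$, the test rejects $r_n$ with probability tending to one.
\end{theorem}

The next result shows that this rate cannot be improved at any such process. We say that a test is \emph{$\kappa$-exact} if it is a function of the returns and forecasts and has level $\gamma$ for all processes that satisfy \eqref{eq:correct} and Assumption \ref{ass:null}(b) at some $\theta\in\Theta_r$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let Assumption \ref{ass:tail} hold with the links \eqref{eq:linear} and $|\hat e_{j,t}|\le C_0$. Suppose that $R$ does not select the intercept $\eta_1$ and that $r$ agrees with $R^\top\theta^*$ in all selected coordinates of $\beta$. For every $\delta\in(0,1)$ there is a $c>0$ with the following property for all large $n$. If $\kappa_n\ge3\kappa_0$ and
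\[
|R^\top\theta^*-r|\le c\min(\rho_n,1),
\]
then every $\kappa_n$-exact test rejects $r$ with probability at most $\gamma+\delta$.
\end{theorem}

For $1<a<2$ and fixed $\kappa$, the optimal rate is therefore $n^{1/a-1}$. For $a>2$, there is a threshold at $\kappa_n\asymp n^{1/2-1/a}$. If $\kappa_n$ is of smaller order, the condition on $\kappa_n$ in Theorem \ref{thm:regular} holds, and the Wald power is available up to $\eps$. If $\kappa_n$ is of larger order, no exact test has nontrivial power against root-$n$ deviations of the ES weights. Letting $\kappa_n$ be arbitrarily large shows that the tail restriction cannot simply be dropped.

\section{Conclusion}\label{sec:conclusion}

A bound on the ratio of ES to VaR suffices to make the joint, auxiliary and strict encompassing tests exact. The resulting tests give up arbitrarily little asymptotic power in the regular case and have the optimal separation rate under power-law tails with index $a\ne2$.

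Some limitations remain. When the quantile link is misspecified and the scores are not martingale differences, our guarantee is asymptotic, as is that of DS. We treat one-step forecasts only. Rejection requires a global search over the untested parameters, which have dimension two or four in \eqref{eq:linear}. Our power results are asymptotic, and we have not studied the power in samples of practical size.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $\theta$ or $\kappa_n$.

\begin{proof}[Proof of Proposition \ref{prop:clip}]
Fix $\theta$ and put $\ell_t=|w^e_t|Y^-_{t+1}/\alpha$, so that $A_t+\ell_t\le N_t$. From $(g^q_t-y)_+\le|g^q_t|+y^-$ we obtain
\[
|\psi_t|\le2A_t+\ell_t,\qquad|\tilde\psi_t|\le2A_t+\min(\ell_t,T_t).
\]
Since $A_t\le T_t$ and $\pi_t\le\kappa T_t$, the first bounds in (i) follow.

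The inequality $T_t\ge A_t$ also gives $x_t\ge|g^q_t|$. Hence clipping does not change the indicator in \eqref{eq:score}, and
\begin{equation}\label{eq:diff}
\psi_t-\tilde\psi_t=\frac{w^e_t}{\alpha}(-x_t-Y_{t+1})_+,\qquad|\psi_t-\tilde\psi_t|=(\ell_t-T_t)_+.
\end{equation}
The $t$-th summand in \eqref{eq:charge} therefore vanishes unless $\ell_t>T_t$. In that case it is at most $(1+\kappa)N_t$, and $N_t>2\max_{u<t}N_u$. The values of $N_t$ in these periods more than double from one to the next, so their sum is at most $2\max_tN_t$. This proves \eqref{eq:charge}.

For (ii), note that $x_t$ is $\F_t$-measurable. If $w^e_t=0$, then $\psi_t=\tilde\psi_t$ and $\pi_t=0$. Otherwise, \eqref{eq:diff} and Assumption \ref{ass:null}(b) give
\[
\E_t|\psi_t-\tilde\psi_t|\le\frac{|w^e_t|}{\alpha}\kappa x_t\Pb_t(Y_{t+1}<-x_t)=\E_t\pi_t.
\]
Together with (i), this shows that $\psi_t$ is conditionally integrable given $\G_t$. By Assumption \ref{ass:null}(a),
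\[
\big|\E[\tilde\psi_t\mid\G_t]\big|=\big|\E[\tilde\psi_t-\psi_t\mid\G_t]\big|\le\E[\pi_t\mid\G_t],
\]
and (ii) follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\theta$ be the parameter in Assumption \ref{ass:null}. For $t>n_1$, the variables $\lambda_i$ and $B_t$ are $\G_t$-measurable. By Proposition \ref{prop:clip}, each factor in \eqref{eq:U} lies in $[1/2,3/2]$ and has conditional mean at most one given $\G_t$. It is also $\G_{t+1}$-measurable. Hence $\E U(\theta)\le1$.

For $t>n_0$, the variables $\xi_t$ and $W_{t-1}$ are $\G_t$-measurable. The increment in \eqref{eq:W} is at most $W_{t-1}$ in absolute value and has nonpositive conditional mean. Hence $W_t(\theta)$ is a nonnegative supermartingale. Its initial value satisfies
\[
f(0,0)+\eps\le\Pb(|\zeta|^2>c_{\gamma-2\eps})+\eps=\gamma-\eps.
\]
Rejection implies that $\theta$ is excluded. By Markov's inequality, this has probability at most $\eps+(\gamma-\eps)$.
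\end{proof}

The remaining upper bounds rest on three lemmas. The first is a global form of the linearization of Huber (1967). It uses the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4, in its version for stationary ergodic data). If stationary ergodic random functions on a compact set are almost surely continuous at each given point and have an integrable envelope, then their mean is continuous and their sample mean converges to it uniformly in probability.

\begin{lemma}\label{lem:lin}
Under Assumption \ref{ass:reg}, $|m(\theta)|\ge c|\theta-\theta^*|$ on $\Theta$, and
\[
\sup_{\theta\in\Theta}\frac{|\bar\psi_n(\theta)-\bar\psi_n(\theta^*)-m(\theta)|}{n^{-1/2}+|\theta-\theta^*|}\stackrel P\longrightarrow0.
\]
By stationarity, the same holds for averages over any block of consecutive periods, with $n$ replaced by the length of the block.
\end{lemma}

\begin{proof}
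Put $w^*_t=w^q_t(\theta^*)$ and $I_t(\theta)=\one\{Y_{t+1}\le g^q_t(\theta)\}$, and let $\psi^e_t$ be the second summand in \eqref{eq:score}. Then $\psi_t(\theta)-\psi_t(\theta^*)=\Gamma_t(\theta)+w^*_tH_t(\theta)$, where
\begin{align*}
H_t(\theta)&=I_t(\theta)-I_t(\theta^*)-\E_t[I_t(\theta)-I_t(\theta^*)],\\
\Gamma_t(\theta)&=(w^q_t(\theta)-w^*_t)(I_t(\theta)-\alpha)+w^*_t\big\{F_t(g^q_t(\theta))-F_t(g^q_t(\theta^*))\big\}+\psi^e_t(\theta)-\psi^e_t(\theta^*).
\end{align*}
We have $\E\Gamma_t(\theta)=m(\theta)$ and $|\Gamma_t(\theta)|\le CJ_t|\theta-\theta^*|$.

Write $\theta=\theta^*+xv$ with $x\ge0$ and $|v|=1$. The admissible pairs $(x,v)$ form a compact set. For each fixed $\theta$, we have $Y_{t+1}\ne g^q_t(\theta)$ almost surely. Thus $\Gamma_t(\theta)/x$ extends to $x=0$ by a linear function of $v$, and the extension is almost surely continuous at each given pair. The uniform law of large numbers yields
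\[
\sup_{\theta\ne\theta^*}\frac{|n^{-1}\sum_t\Gamma_t(\theta)-m(\theta)|}{|\theta-\theta^*|}\stackrel P\longrightarrow0.
\]
It also shows that $m(\theta)/x$ is continuous on the compact set, with value $\Lambda v$ at $x=0$. This function has no zero, which proves the lower bound on $|m|$.

For the second part, fix $\delta\in(0,1)$ and consider the radii $\varrho=2^jn^{-1/2}$, $j\ge0$. Cover $\{\theta\in\Theta:|\theta-\theta^*|\le\varrho\}$ by at most $C\delta^{-k}$ balls of radius $\delta\varrho$ with centers $\theta_i$ in this set. Put $K_{t,i}=\one\{|Y_{t+1}-g^q_t(\theta_i)|\le\delta\varrho D_t\}$, so that $\E_tK_{t,i}\le C\delta\varrho D_t$. On the $i$-th ball, $|H_t(\theta)-H_t(\theta_i)|\le K_{t,i}+\E_tK_{t,i}$. Therefore
\[
\Big|\sum_tw^*_tH_t(\theta)\Big|\le\Big|\sum_tw^*_tH_t(\theta_i)\Big|+\Big|\sum_t|w^*_t|(K_{t,i}-\E_tK_{t,i})\Big|+C\delta\varrho\sum_t|w^*_t|D_t.
\]
The first two sums are martingales with second moments at most $Cn\varrho\,\E[|w^*_t|^2D_t]$. By Chebyshev's inequality, the probability that one of them exceeds $\delta n\varrho$ for some ball and some radius is at most
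\[
\sum_{j\ge0}\frac{C\delta^{-k-2}}{2^j\sqrt n}\longrightarrow0.
\]
By the ergodic theorem, $\sum_t|w^*_t|D_t\le Cn$ with probability tending to one. For each $\theta$, use the smallest radius $\varrho\ge|\theta-\theta^*|$. This bounds $|n^{-1}\sum_tw^*_tH_t(\theta)|$ by $C\delta(n^{-1/2}+|\theta-\theta^*|)$ simultaneously for all $\theta$. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:loc}
Let Assumption \ref{ass:reg} hold. Suppose that numbers $\sigma_n\ge\sqrt n$ satisfy
\[
s_n=O_P(\sigma_n),\qquad\sigma_n/s_{n_1}=O_P(1),\qquad\sum_{t>n_1}\psi_t(\theta^*)=O_P(\sigma_n).
\]
For every $\delta>0$ there is an $M$ such that, for all large $n$ and with probability at least $1-\delta$, every $\theta\in\Theta$ with $|\theta-\theta^*|\ge M\sigma_n/n$ is excluded.
\end{lemma}

\begin{proof}
All sums and products run over $n_1<t\le n$. Put $X_t=v^\top\tilde\psi_t(\theta)-\pi_t(\theta)$. Proposition \ref{prop:clip} and $T_t\le2\max_{u\le n}N_u$ give
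\[
|X_t|\le B_t\le6s_n,\qquad\Big(\sum X_t^2\Big)^{1/2}\le2s_n,\qquad\sum X_t\ge v^\top\sum\psi_t(\theta)-2s_n.
\]
Choose $v$ with $v^\top\sum\psi_t(\theta)\ge|\sum\psi_t(\theta)|/\sqrt k$, and choose $i$ with $1/(24s_n)<\lambda_i\le1/(12s_n)$. Such an $i\ge1$ exists because $s_n\ge s_{n_1}$, and it satisfies $2^{-i}>s_{n_1}/(24s_n)$. For this $i$, all indicators in \eqref{eq:U} equal one. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\begin{equation}\label{eq:Ulower}
U(\theta)\ge\frac{s_{n_1}}{48k\,s_n}\exp\Big(\frac{|\sum\psi_t(\theta)|}{24\sqrt k\,s_n}-1\Big)\qquad\text{for all }\theta\in\Theta.
\end{equation}
By Lemma \ref{lem:lin}, with probability tending to one and for all $\theta$,
\[
\Big|\sum\psi_t(\theta)\Big|\ge cn|\theta-\theta^*|-\sqrt n-\Big|\sum\psi_t(\theta^*)\Big|.
\]
Insert this in \eqref{eq:Ulower}. The three stochastic bounds in the statement then give $U(\theta)\ge1/\eps$ on the required set if $M$ is large enough.
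\end{proof}

\begin{lemma}\label{lem:hedge}
Under the conditions of Theorem \ref{thm:regular}, $\hat\Lambda_n$ and $\hat\Sigma_n$ are consistent, and
\begin{equation}\label{eq:expansion}
\sqrt n(\hat\theta_n-\theta^*)=-\Lambda^{-1}\sqrt n\,\bar\psi_n(\theta^*)+o_P(1).
\end{equation}
Furthermore, for every $M$ and uniformly over $\mathcal B_n=\{\theta\in\Theta:|\theta-\theta^*|\le M/\sqrt n\}$,
\begin{align}
S_n(\theta)&=-(R^\top\Omega R)^{-1/2}\sqrt n\,R^\top(\hat\theta_n-\theta)+o_P(1),\label{eq:S}\\
W_n(\theta)&=\varphi(S_n(\theta))+\eps+o_P(1).\label{eq:replicate}
\end{align}
\end{lemma}

\begin{proof}
\emph{Estimation.} The point $\theta^*-\Lambda^{-1}\bar\psi_n(\theta^*)$ lies in $\Theta$ with probability tending to one. By Lemma \ref{lem:lin}, $\bar\psi_n$ is $o_P(n^{-1/2})$ at this point, and hence also at $\hat\theta_n$. The same lemma now gives first $\hat\theta_n-\theta^*=O_P(n^{-1/2})$ and then \eqref{eq:expansion}. Applied at $\hat\theta_n+n^{-1/4}\iota_l$, it gives $\hat\Lambda_n\to\Lambda$ in probability.

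Since $|\psi_t|\le2N_t$ and $\E N_t^2<\infty$, dominated convergence yields
\begin{equation}\label{eq:L2}
\E\sup_{|\theta-\theta^*|\le\varrho}|\psi_t(\theta)-\psi_t(\theta^*)|^2\longrightarrow0\qquad\text{as }\varrho\to0.
\end{equation}
With the ergodic theorem, this gives $\hat\Sigma_n\to\Sigma$ in probability. As $n_0\to\infty$, it follows that $\hat\Pi$ converges in probability to $\Pi=(R^\top\Omega R)^{-1/2}R^\top\Lambda^{-1}$. Note that $\Pi\Sigma\Pi^\top=I_p$.

By \eqref{eq:clt}, the pilot periods contribute $O_P(\sqrt{n_0})=o_P(\sqrt n)$ to the sum of the scores at $\theta^*$. Lemma \ref{lem:lin} thus shows that
\[
S_n(\theta)=\Pi\sqrt n\,\{\bar\psi_n(\theta^*)+\Lambda(\theta-\theta^*)\}+o_P(1)
\]
uniformly on $\mathcal B_n$. Together with \eqref{eq:expansion}, this is \eqref{eq:S}.

\emph{Replication.} The function $f$ solves $\partial_\tau f=-\frac12\operatorname{tr}\nabla_x^2f$, and each of its partial derivatives is bounded. Put $d_t=S_t-S_{t-1}$ and $\bar d=\max_t|d_t|$. Taylor's theorem gives
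\[
f(\tau_t,S_t)-f(\tau_{t-1},S_{t-1})=\xi_t^\top\psi_t+\tfrac12\operatorname{tr}\Big[\nabla_x^2f(\tau_{t-1},S_{t-1})\Big(d_td_t^\top-\frac{I_p}{n'}\Big)\Big]+O\Big(|d_t|^3+\frac{|d_t|}{n'}+\frac1{n'^2}\Big).
\]
Divide the periods after $n_0$ into consecutive blocks of a fixed length $K$. Within a block, the Hessian of $f$ changes by at most $CK(\bar d+1/n')$. Summing the expansion and bounding the last incomplete block directly, we obtain
\begin{align}
\max_t\Big|f(\tau_t,S_t)-f(0,0)-\sum_{u=n_0+1}^t\xi_u^\top\psi_u\Big|
&\le C\sum_{\text{full blocks}}\Big|\sum_{u\in\text{block}}\Big(d_ud_u^\top-\frac{I_p}{n'}\Big)\Big|\notag\\
&\quad+CK\Big(\bar d+\frac1{n'}\Big)\Big(1+\sum_u|d_u|^2\Big).\label{eq:ito}
\end{align}
Stationarity and $\E N_t^2<\infty$ imply $\max_tN_t=o_P(\sqrt n)$. Hence $\bar d=o_P(1)$ and $\sum_u|d_u|^2=O_P(1)$ uniformly in $\theta$, so the last term in \eqref{eq:ito} is $o_P(1)$.

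By \eqref{eq:L2} and the consistency of $\hat\Pi$, replacing $d_u$ by $\Pi\psi_u(\theta^*)/\sqrt{n'}$ changes the first term by $o_P(1)$, uniformly on $\mathcal B_n$. After this replacement, its expectation is at most
\[
C\,\E\Big|\frac1K\sum_{u=1}^K\Pi\psi_u(\theta^*)\psi_u(\theta^*)^\top\Pi^\top-I_p\Big|,
\]
which tends to zero as $K\to\infty$ by the $L^1$ ergodic theorem. The left side of \eqref{eq:ito} is therefore $o_P(1)$, uniformly on $\mathcal B_n$.

Let $W^\circ_t$ be defined as in \eqref{eq:W}, but without the indicator. We have $\sup_{\theta,t}|\xi_t|=O_P(n^{-1/2})$ and $(1+\kappa_n)\max_tN_t=o_P(\sqrt n)$. By \eqref{eq:charge} and \eqref{eq:ito}, uniformly in $t$ and on $\mathcal B_n$,
\[
W^\circ_t=f(\tau_t,S_t)+\eps+o_P(1),\qquad|\xi_t|B_t=o_P(1).
\]
As $f\ge0$, with probability tending to one we have $|\xi_t|B_t\le\eps/2\le W^\circ_{t-1}$ for all $t$ and all $\theta\in\mathcal B_n$. On this event, $W_t=W^\circ_t$ by induction. Since $f(1,\cdot)=\varphi$, this proves \eqref{eq:replicate}.
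\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
We begin with (ii). The ergodic theorem and the condition on $\kappa_n$ give
\[
s_n/\sqrt n\stackrel P\to(\E N_t^2)^{1/2}>0,\qquad s_{n_1}/\sqrt n\stackrel P\to\bar s:=(\E N_t^2/2)^{1/2}.
\]
By \eqref{eq:clt} and stationarity, Lemma \ref{lem:loc} applies with $\sigma_n=\sqrt n$. Given $\delta>0$, there is thus an $M$ such that all $\theta\notin\mathcal B_n$ are excluded with probability at least $1-\delta$ for large $n$.

On $\mathcal B_n\cap\Theta_{r_n}$, Lemma \ref{lem:hedge} gives $|S_n(\theta)|^2=Z_n(r_n)+o_P(1)$ uniformly. Recall that $c_{\gamma-4\eps}>c_{\gamma-3\eps}$. Outside an event of vanishing probability, $Z_n(r_n)>c_{\gamma-4\eps}$ therefore implies $\varphi(S_n(\theta))=1$ and $W_n(\theta)\ge1$ on this whole set. The probability in (ii) thus has limit superior at most $\delta$, and $\delta$ is arbitrary. The central and noncentral $\chi^2$ limits of $Z_n$ follow from \eqref{eq:clt}, \eqref{eq:expansion} and the consistency of $\hat\Omega_n$.

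For the level in (i), it suffices to bound the probability that $\theta^*$ is excluded. By \eqref{eq:replicate} and $\eps<1/4$, outside an event of vanishing probability $W_n(\theta^*)\ge1$ implies $|S_n(\theta^*)|^2>c_{\gamma-2\eps}$. By \eqref{eq:S}, the probability of the latter event tends to $\gamma-2\eps$.

Now consider $U(\theta^*)$, and put $X_t=v^\top\tilde\psi_t(\theta^*)-\pi_t(\theta^*)$. Since $\max_t\lambda_1B_t=o_P(1)$, all indicators in \eqref{eq:U} equal one with probability tending to one. By \eqref{eq:charge}, \eqref{eq:clt} and the ergodic theorem, jointly over $v$,
\[
\frac1{\sqrt n}\sum_{t>n_1}X_t\stackrel d\to v^\top\zeta',\qquad\frac1n\sum_{t>n_1}X_t^2\stackrel P\to\frac{v^\top\Sigma v}2,\qquad\zeta'\sim\mathcal N(0,\Sigma/2).
\]
Expanding the logarithm shows that any finitely many products in \eqref{eq:U} converge jointly in distribution to
\[
\exp\big(\bar\lambda_iv^\top\zeta'-\bar\lambda_i^2v^\top\Sigma v/4\big),\qquad\bar\lambda_i=2^{-i}/\bar s.
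\]
Each limit has mean one. The terms with $i>i_0$ contribute at most $2^{-i_0}\max_v\exp(\lambda_1|\sum_{t>n_1}X_t|)$, and this maximum is $O_P(1)$. Hence $U(\theta^*)$ converges in distribution to a nonnegative variable with mean one. The portmanteau theorem and Markov's inequality give $\limsup_n\Pb(U(\theta^*)\ge1/\eps)\le\eps$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We verify the conditions of Lemma \ref{lem:loc} for $\sigma_n=n\rho_n=\sqrt n+\kappa_nn^{1/a}$. By Assumption \ref{ass:tail}, $N_t\ge1/C_0$ and
\[
cx^{-a}\le\Pb_t(N_t>x)\le Cx^{-a}
\]
for all $x$ above a constant. The upper bound gives $\max_{t\le n}N_t=O_P(n^{1/a})$. The lower bound and successive conditioning give
\[
\Pb\Big(\max_{t\le n_1}N_t\le\delta n^{1/a}\Big)\le(1-c\delta^{-a}/n)^{n_1}\le\exp(-c\delta^{-a}/3)
\]
for every fixed $\delta>0$ and all large $n$. As $s_{n_1}\ge c\sqrt n+\kappa_n\max_{t\le n_1}N_t$, we conclude that $\sigma_n/s_{n_1}=O_P(1)$.

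The scores $\psi_t(\theta^*)$ are martingale differences bounded by $2N_t$. If $a>2$, then $N_t$ is square integrable, so $(\sum_tN_t^2)^{1/2}$ and $\sum_{t>n_1}\psi_t(\theta^*)$ are $O_P(\sqrt n)$. If $a<2$, put $x=n^{1/a}$. Then
\[
n\E\big[N_t^2\one\{N_t\le x\}\big]\le Cx^2,\qquad n\E\big[N_t\one\{N_t>x\}\big]\le Cx.
\]
These bounds give $(\sum_tN_t^2)^{1/2}=O_P(x)$. Split $\psi_t(\theta^*)$ according to whether $N_t\le x$, and center both parts conditionally on $\F_t$. The first part sums to $O(x)$ in $L^2$ and the second to $O(x)$ in $L^1$. In both cases, $s_n$ and $\sum_{t>n_1}\psi_t(\theta^*)$ are therefore $O_P(\sigma_n)$.

Every $\theta\in\Theta_{r_n}$ satisfies $|\theta-\theta^*|\ge|R^\top\theta^*-r_n|$, which eventually exceeds $M\rho_n$ for any fixed $M$. The theorem now follows from Lemma \ref{lem:loc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Delta=|R^\top\theta^*-r|$. Define $\theta^\circ$ from $\theta^*$ by setting the selected coordinates to $r$ and lowering $\eta_1$ by $2C_0\Delta$. If $c$ is small enough, then $\theta^\circ\in\Theta_r$. Moreover,
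\[
g^q_t(\theta^\circ)=g^q_t(\theta^*)=:q_t,\qquad\nu_t:=g^e_t(\theta^*)-g^e_t(\theta^\circ)\in[0,4C_0\Delta].
\]
We construct a process that satisfies \eqref{eq:correct} and Assumption \ref{ass:null}(b) at $\theta^\circ$, and whose data are within total variation distance $\delta$ of the given data. A $\kappa_n$-exact test has level $\gamma$ under that process, so this proves the theorem. Write $L_t=-Y_{t+1}$. At least one of the following two cases applies.

\emph{Case 1: $\Delta\le2c\kappa_nn^{1/a-1}$.} Put $\bar x=(C_0n/\delta)^{1/a}$, which exceeds $C_0\ge|q_t|$ for large $n$. Keep the filtration and the forecasts, and replace the returns by
\[
Y'_{t+1}=Y_{t+1}-\vartheta_t(L_t-\bar x)_+,\qquad\vartheta_t=\frac{\alpha\nu_t}{\E_t(L_t-\bar x)_+}.
\]
The two data sets differ only if some $L_t>\bar x$, which has probability at most $nC_0\bar x^{-a}=\delta$. The event $\{Y_{t+1}\le q_t\}$ is unchanged, and the conditional ES falls by exactly $\nu_t$. Hence \eqref{eq:correct} holds at $\theta^\circ$.

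To check the tail condition, put $L'_t=-Y'_{t+1}$. For $|q_t|\le x\le\bar x$, we have $\Pb_t(L'_t>x)=\Pb_t(L_t>x)$ and
\[
\E_t(L'_t-x)_+=\E_t(L_t-x)_++\vartheta_t\E_t(L_t-\bar x)_+\le(1+\vartheta_t)\E_t(L_t-x)_+.
\]
For $x>\bar x$, put $x'=\bar x+(x-\bar x)/(1+\vartheta_t)\le x$. Then $\Pb_t(L'_t>x)=\Pb_t(L_t>x')$ and $\E_t(L'_t-x)_+=(1+\vartheta_t)\E_t(L_t-x')_+$. In both ranges, Assumption \ref{ass:null}(b) holds with the constant $(1+\vartheta_t)\kappa_0$.

Since $\E_t(L_t-\bar x)_+\ge\bar x^{1-a}/\{C_0(a-1)\}$, we have $\vartheta_t\le C_\delta\Delta n^{1-1/a}\le2cC_\delta\kappa_n$ for a constant $C_\delta$ that does not depend on $c$. For small $c$, this is at most $\kappa_n/(2\kappa_0)$. Then $(1+\vartheta_t)\kappa_0\le\kappa_n$, as required.

\emph{Case 2: $\Delta\le2cn^{-1/2}$.} Choose a constant $x_1\ge C_0$ with $C_0x_1^{-a}\le\alpha/2$. Put $\mathcal T_t=\{Y_{t+1}\le q_t\}$ and
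\[
\bar L_t=\min(L_t,x_1+1),\qquad\omega_t=\big(\bar L_t-\E_t[\bar L_t\mid\mathcal T_t]\big)\one_{\mathcal T_t}.
\]
Then $|\omega_t|\le x_1+1$ and $\E_t\omega_t=0$. Given $\F_t$ and $\mathcal T_t$, the variable $\bar L_t$ is at most $x_1$ with probability at least $1/2$, and it equals $x_1+1$ with probability at least $(x_1+1)^{-a}/C_0$. Its conditional variance is thus bounded away from zero. Both $\bar L_t$ and $L_t-\bar L_t$ are nondecreasing functions of $L_t$, so
\[
V_t:=\E_t[L_t\omega_t]\ge\alpha\operatorname{Var}_t(\bar L_t\mid\mathcal T_t)\ge1/C.
\]
Define a probability measure $\Pb'$ by the density $\prod_{t\le n}(1+\alpha\nu_t\omega_t/V_t)$ with respect to $\Pb$. For small $c$, each factor lies in $[1/2,3/2]$, and it has conditional mean one.

Under $\Pb'$, the conditional law of $Y_{t+1}$ is the original one multiplied by the $t$-th factor. The event $\mathcal T_t$ keeps conditional probability $\alpha$, and the conditional ES falls by $\nu_t$. Hence \eqref{eq:correct} holds at $\theta^\circ$. Assumption \ref{ass:null}(b) holds with the constant $3\kappa_0\le\kappa_n$.

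Finally, the density has second moment at most $(1+C\Delta^2)^n\le\exp(4Cc^2)$. By the Cauchy--Schwarz inequality, the total variation distance is at most $\frac12\{\exp(4Cc^2)-1\}^{1/2}$, which is below $\delta$ for small $c$.
\end{proof}

\end{document}
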